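# Coarse Categorization by Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Al-Najjar and Pai's categorization theorem says that a decision maker who avoids over-fitting must use few categories, and that enough data makes any given number of categories safe. We replace its learning-theoretic proof by a count of unsampled categories and one variance calculation. The original statement needs two corrections: the tolerance in the first part must be below the largest payoff gap between two actions, and the sample size in the second part must depend on the tolerance. We prove the corrected theorem for all finite outcome and action sets and show that the corrections are needed. The same count gives their theorem on linear orders, for the same tolerances, once redundant attributes are removed. Their satisficing theorem is false under its stated distance payoff. We prove a version for payoffs that reward only exact forecasts.

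## Contents

1. Introduction
2. The Model
3. More Categories than Observations
4. Linear Orders and Satisficing

A. Proof of the Categorization Theorem

B. Proofs of the Remaining Results

*"De non apparentibus et non existentibus eadem est ratio."*¹

## 1 Introduction

An investor sorts stocks into a thousand styles and has a hundred observations with which to evaluate them. At least nine hundred styles are absent from her data. A rule that acts well on the styles she has seen and badly on the others has a flawless record and a poor expected payoff. She therefore cannot trust the records of all the rules her classification allows.

This paper shows that the investor's predicament is the whole proof of the first half of the categorization theorem of Al-Najjar and Pai (2009, Theorem 1), henceforth AP.² That theorem is the basic formal result in their account of coarse decision making as a defense against over-fitting. The questions we take up are:

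- How little is needed to prove it?
- For which tolerances is it true, and how many categories does it allow?
- Does the same argument cover linear orders and satisficing?

On the first question, AP's proof is the only one we know. Its first half invokes a minimax lower bound for classification (Devroye, Györfi, and Lugosi (1996, Theorem 14.1)). Its second half combines Haussler's (1995) uniform convergence inequality, a computation of pseudo-dimension, and two lemmas that turn tail bounds into expectations. Our proof, in Appendix A, uses none of these. The first half is a count that holds sample by sample. The second uses the variance of a relative frequency and the Cauchy–Schwarz inequality.

On the second question, the theorem cannot be proved exactly as printed, because a sufficiently generous tolerance $\epsilon$ restricts nothing. The cutoff is the largest payoff gap $\delta$ between two actions at one outcome. The first half holds at every sample size if $\epsilon<\delta$, and fails at all large sample sizes if $\epsilon>\delta$. The second half needs its sample size to depend on $\epsilon$. An optional refinement shows that, for a fixed payoff function, $\epsilon\le\delta/2$ and enough observables, $t$ observations support on the order of $1+t\epsilon^2$ categories.

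On the third question, the count handles linear orders, provided $\epsilon<\delta$ and only non-redundant attributes are counted. Satisficing is different. The result that AP's Section 4.3 introduces as its main theorem (their Theorem 3) is false as stated. We disprove it, and prove a version in which only exact forecasts are rewarded and the observables are numerous enough.

The ingredients of the short proof are standard. A rule that is good on the sample and bad elsewhere is a familiar device in learning theory, closely related to no-free-lunch arguments (Shalev-Shwartz and Ben-David (2014, Chapter 5)). Alon, Hanneke, Moran, and Waknine (2026, Section 3.1) use it for real-valued functions. The variance calculation is the usual bound on the distance between an empirical distribution and the true one; see Berend and Kontorovich (2013) and Canonne (2020). Our contribution is to show that these two steps prove the categorization theorem without any notion of dimension, and to correct the statements.

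---

¹ "What does not appear is treated like what does not exist." A legal maxim.

² All statements about AP refer to the March 2009 version. We have not compared it with the text of the published version, Al-Najjar and Pai (2014), which may differ.

## 2 The Model

We use the setting of AP's Section 4. There are finite sets of observables $X$, outcomes $Y$ and actions $A$, and a payoff function $u:Y\times A\to[0,1]$. A rule is a map $f:X\to A$, and $\mathbf F$ is the set of all rules. For a distribution $Q$ on $X\times Y$, write $E_Qf$ for the expectation of $u(y,f(x))$ under $Q$.

The decision maker sees $t\ge1$ independent draws from an unknown distribution $P$. Their empirical distribution is $\nu$, and $\mathbb E$ denotes expectation over samples. The *empirical discrepancy* of $\mathcal F\subseteq\mathbf F$ is

$$\Delta_t(\mathcal F)=\sup_P\ \mathbb E\,\max_{f\in\mathcal F}\,|E_\nu f-E_Pf|.$$

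Since the maximum is inside the expectation, a lower bound may use a different rule for each sample.

**Definition 1** *A categorization with $K$ categories is a map $\kappa$ from $X$ onto $\{1,\dots,K\}$. Its frame $\mathcal F_\kappa$ is the set of rules that are constant on each category $X_k=\kappa^{-1}(k)$.*

We require $\kappa$ to be onto because unused labels would raise $K$ without changing the frame.

**Definition 2** *The payoff gap is*

$$\delta=\max_{y\in Y,\ a,b\in A}\big(u(y,a)-u(y,b)\big).$$

We assume $\delta>0$, since otherwise all rules earn the same payoff. In a *forecasting problem*, $A=Y$ and $u=1-\rho$ for a metric $\rho\le1$. There $\delta$ is the diameter of $Y$.

Throughout, $Y$, $A$ and $u$ are held fixed unless we say otherwise. A bound on the number of categories must hold for every $X$, since $K\le|X|$ is automatic.

## 3 More Categories than Observations

### 3.1 The Categorization Theorem

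**Theorem 1** *For every $t$ and every categorization $\kappa$ with $K$ categories,*

$$\delta\Big(1-\frac tK\Big)\ \le\ \Delta_t(\mathcal F_\kappa)\ \le\ \frac12\sqrt{\frac{K|Y|}{t}}.\tag{1}$$

*Consequently:*

*(i) For every $t$ and $0<\epsilon<\delta$,*

$$\Delta_t(\mathcal F_\kappa)<\epsilon\ \implies\ K\le k^+:=\Big\lfloor\frac{\delta t}{\delta-\epsilon}\Big\rfloor.$$

*(ii) For every $\epsilon>0$, every positive integer $k^-\le|X|$ and every $t\ge T:=k^-|Y|/(4\epsilon^2)$, each categorization with $k^-$ categories satisfies $\Delta_t(\mathcal F_\kappa)\le\epsilon$.*

Parts (i) and (ii) are AP's statements (6) and (7), with the two corrections. As in their proof, $k^+$ depends on the fixed payoff function through one constant.

The lower bound in (1) comes from the categories that the sample misses. The upper bound holds because the payoffs of all rules in the frame are determined by the same $K|Y|$ probabilities. Estimating those probabilities evaluates every rule at once.

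### 3.2 How Many Categories?

Counting absent categories says nothing when $K\le t$. Theorem 1 does not need this range, but the argument extends to it if the rule rewards *frequent* categories instead of merely *observed* ones.

**Theorem 2** *For every $t$ and every categorization with $K$ categories,*

$$\Delta_t(\mathcal F_\kappa)\ \ge\ \delta\sqrt{\frac{K-1}{K-1+12t}}.\tag{2}$$

*Hence, for $0<\epsilon<\delta$, the inequality $\Delta_t(\mathcal F_\kappa)<\epsilon$ implies $K<1+12t\epsilon^2/(\delta^2-\epsilon^2)$.*

For $\epsilon\le\delta/2$, a frame with discrepancy below $\epsilon$ thus has fewer than $1+16t\epsilon^2/\delta^2$ categories. Conversely, by (1), any number below $4t\epsilon^2/|Y|$ is safe.

The explicit estimates in AP's proof are also recovered. Their upper bound is at least $8\sqrt{K|Y|/t}$, which exceeds ours. Their lower bound is $\delta_0(K-1)(1-1/t)/(2et)$, for a constant $\delta_0\le\delta$. The result they cite for it assumes $K-1\le t$. In that range, (2) is at least $\delta(K-1)/(\sqrt{13}\,t)$, which is no smaller.

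### 3.3 The Corrections Cannot Be Dropped

AP state (i) for every $\epsilon>0$, and choose $T$ in (ii) before $\epsilon$.

**Proposition 3** *For every finite $X$ and every $t$:*

*(a) $\Delta_t(\mathbf F)\le\delta+1/(2\sqrt t)$.*

*(b) In a forecasting problem, $\Delta_t(\mathbf F)<\delta$.*

*(c) $\Delta_t(\mathcal F_\kappa)>0$ whenever $K\ge2$.*

Consider the categorization into singletons, whose frame is $\mathbf F$, and let $|X|$ grow. By (a), no $k^+$ exists when $\epsilon>\delta$ and $t>1/(4(\epsilon-\delta)^2)$. A statement valid for every $t$ can therefore add at most the endpoint $\epsilon=\delta$ to the range in (i).

By (b), in forecasting problems no $k^+$ exists for any $t$ and any $\epsilon\ge\delta$. For these problems, Theorem 1(i) covers exactly the pairs $(t,\epsilon)$ at which AP's claim is true.

By (c), no single $T$ serves all $\epsilon>0$ when $k^-\ge2$. AP's own proof also chooses the sample size after $\epsilon$.

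## 4 Linear Orders and Satisficing

The lower bound in (1) uses one feature of categorization: there are many situations in which the payoff can be switched up or down independently. We now look for such situations in AP's other two frames.

### 4.1 Linear Orders

Given $v:X\to\mathbb R^n$ and $w:A\to\mathbb R$, let $\mathcal F_{v,w}$ consist of the rules for which $v(x')\ge v(x)$ implies $w(f(x'))\ge w(f(x))$. Vectors are ordered coordinatewise.

AP's Theorem 2 bounds $n$ when the discrepancy is small. Read literally this fails. If $t>|X||Y|/(4\epsilon^2)$, then (1), applied to singletons, gives every frame a discrepancy below $\epsilon$, and $n$ can be made arbitrarily large by repeating a coordinate. What can be bounded is the number of attributes that the frame needs.

**Theorem 4** *Let $0<\epsilon<\delta$ and $\Delta_t(\mathcal F_{v,w})<\epsilon$. Then there is $v':X\to\mathbb R^{n'}$, with $n'\le\lfloor\delta t/(\delta-\epsilon)\rfloor$, such that $\mathcal F_{v',w}=\mathcal F_{v,w}$.*

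Here pairwise incomparable observables play the part of categories.³

### 4.2 Satisficing

Let $Y=A=\{0,1/k,\dots,1\}$ and $v:X\to\mathbb R$. Let $\mathcal F$ be the set of rules for which $v(x')\ge v(x)$ implies $f(x')\ge f(x)$. A satisficing frame $\mathcal F_{k'}\subseteq\mathcal F$ consists of those rules with values in a given set of $k'$ actions.

AP's Theorem 3 uses the payoff $-|y-a|$, to which we may add $1$ without changing any discrepancy. It makes two claims:

1. The inequality $\Delta_t(\mathcal F_{k'})<\epsilon$ bounds $k'$ in terms of $t$ and $\epsilon$ alone.
2. For some $\bar\epsilon>0$, every $t$ and every $\epsilon\le\bar\epsilon$, we have $\Delta_t(\mathcal F)>\epsilon$ once $k$ is large enough.

**Theorem 5**

*(a) If $u(y,a)=1-|y-a|$, then $\Delta_t(\mathcal F)\le\sqrt{2\pi/t}$ for all $k$, $X$ and $v$.*

*(b) If $u(y,a)=\mathbf 1\{y=a\}$, $k'\ge2$, and $v$ takes at least $k'-1$ distinct values, then $\Delta_t(\mathcal F_{k'})\ge1-t/(k'-1)$.*

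Part (a) refutes both claims: once $t>2\pi/\epsilon^2$, every satisficing frame on every grid has discrepancy below $\epsilon$.

Part (b) restores both for exact forecasts, when $\epsilon<1$ and $v$ takes at least $k$ distinct values. A discrepancy below $\epsilon$ then forces $k'<1+t/(1-\epsilon)$. Also, $\Delta_t(\mathcal F)>\epsilon$ whenever $k>t/(1-\epsilon)$.

### 4.3 Discussion

*The number of choices and their size:* A finer grid gives a monotone rule more independent choices. Under the distance payoff, however, a switch between neighboring forecasts is worth only $1/k$. Pseudo-dimension records the number of such switches and ignores their value, so a large pseudo-dimension need not produce a large discrepancy. This is the known reason for using scale-sensitive dimensions (Alon, Ben-David, Cesa-Bianchi, and Haussler (1997)). Uniform convergence for bounded monotone functions is itself classical (van der Vaart and Wellner (1996)), and Theorem 5(a) is an explicit instance.

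*What coarseness requires:* Splitting a category adds a choice that is still worth $\delta$. The same is true of adding an incomparable observable, or a further level of an exact forecast. In each case scarce data limits the frame for the reason given in the Introduction.

---

³ It is known that the VC dimension of monotone binary classifiers equals the width of the order; see, for instance, Blais, Ferreira Pinto, and Harms (2020, Section 7.3). That the dimension of an order is at most its width goes back to Dilworth (1950) and Hiraguchi (1955).

## A Proof of the Categorization Theorem

**Proof of Theorem 1:** *Lower bound.* Choose $y^*,a,b$ with $u(y^*,a)-u(y^*,b)=\delta$, and one point $x_k$ in each category. Let $P$ be uniform on the $K$ pairs $(x_k,y^*)$.

Given a sample, let $f\in\mathcal F_\kappa$ take action $a$ on the categories that appear in it and $b$ on the rest. At least $K-t$ categories do not appear, so

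$$E_\nu f=u(y^*,a),\qquad E_Pf\le u(y^*,a)-\delta\,\frac{K-t}{K}.$$

This holds for every sample. Hence $\Delta_t(\mathcal F_\kappa)\ge\delta(1-t/K)$.

*Upper bound.* Fix any $P$. On each of the $K|Y|$ cells $C=X_k\times\{y\}$, a rule $f\in\mathcal F_\kappa$ earns a constant payoff $u_C\in[0,1]$. The numbers $\nu(C)-P(C)$ sum to zero, so

$$|E_\nu f-E_Pf|=\Big|\sum_C\big(u_C-\tfrac12\big)\big(\nu(C)-P(C)\big)\Big|\le\frac12\sum_C|\nu(C)-P(C)|.$$

The right side does not involve $f$. Each $\nu(C)$ has mean $P(C)$ and variance at most $P(C)/t$. Applying Cauchy–Schwarz to each expectation and then to the sum gives

$$\mathbb E\max_{f\in\mathcal F_\kappa}|E_\nu f-E_Pf|\le\frac12\sum_C\sqrt{\frac{P(C)}t}\le\frac12\sqrt{\frac{K|Y|}t}.$$

This proves (1). Solving $\delta(1-t/K)<\epsilon$ for $K$ gives (i). Solving $\frac12\sqrt{k^-|Y|/t}\le\epsilon$ for $t$ gives (ii). ■

## B Proofs of the Remaining Results

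Nothing in this appendix is needed for Theorem 1. We begin by stating the count in general form, together with its refinement.⁴

**Lemma B.1** *Let $z_1,\dots,z_K$ be distinct points of $X\times Y$, and let $h\in\mathbb R$ and $\gamma>0$. Suppose that for every $S\subseteq\{1,\dots,K\}$ some $f_S\in\mathcal F$ earns $h$ at $z_i$ for $i\in S$, and $h-\gamma$ at $z_i$ for $i\notin S$. Then*

$$\Delta_t(\mathcal F)\ge\gamma\Big(1-\frac tK\Big)\qquad\text{and}\qquad\Delta_t(\mathcal F)\ge\gamma\sqrt{\frac{K-1}{K-1+12t}}.$$

**Proof of Lemma B.1:** Let $P$ be uniform on the $z_i$, and identify $z_i$ with $i$. For every $S$,

$$E_\nu f_{S}-E_Pf_{S}=\gamma\big(\nu(S)-P(S)\big).$$

Taking $S$ to be the set of sampled points gives the first bound.

For the second, assume $K\ge2$, the case $K=1$ being trivial. Put $p=1/K$, and let $B$ be binomial with parameters $t-1$ and $p$. Let $m$ be a most likely value of $B$, and write $M=\Pr(B=m)$. Take $S$ to be the set of points sampled more than $m$ times.

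By symmetry among draws, $\mathbb E\,\nu(S)$ is the probability that the first draw lies in $S$. This happens when at least $m$ of the other draws repeat it. By symmetry among points, $\mathbb E\,P(S)$ is the probability that $1\in S$, which we compute by conditioning on whether the first draw equals $1$. Thus

$$\mathbb E\,\nu(S)=\Pr(B\ge m),\qquad\mathbb E\,P(S)=\Pr(B>m)+p\Pr(B=m).$$

Subtracting gives $\Delta_t(\mathcal F)\ge\gamma(1-p)M$.

To bound $M$, add to $B$ an independent variable uniform on $[-\frac12,\frac12]$. The sum $Z$ has density at most $M$, so $\Pr(|Z-\mathbb EZ|>r)\ge1-2Mr$. Therefore

$$\operatorname{Var}B+\frac1{12}=\operatorname{Var}Z\ge\int_0^{1/(2M)}2r(1-2Mr)\,dr=\frac1{12M^2}.$$

Write $j=K-1\ge1$. Then $\operatorname{Var}B=(t-1)j/K^2$ and $K^2\le j^2+12j$, so

$$(1-p)M\ge\frac{j}{\sqrt{K^2+12(t-1)j}}\ge\sqrt{\frac j{j+12t}}.\qquad■$$

**Proof of Theorem 2:** Take $z_k=(x_k,y^*)$ as in Appendix A. Let $f_S$ play $a$ on the categories in $S$ and $b$ on the rest. Lemma B.1 with $\gamma=\delta$ gives (2). Squaring and solving for $K-1$ gives the last assertion. ■

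**Proof of Proposition 3:** (a) Let $\ell(y)=\min_au(y,a)$. For every rule, $u(y,f(x))-\ell(y)$ lies in $[0,\delta]$. Hence $|E_\nu f-E_Pf|$ is at most $\delta$ plus the absolute difference between the sample mean and the true mean of $\ell$. Since $\ell$ has variance at most $1/4$, that difference has expectation at most $1/(2\sqrt t)$.

(b) All payoffs lie in $[1-\delta,1]$. So the payoff of any rule at a point $z$ differs from its mean under $P$ by at most $\delta(1-P(z))$. Averaging over the sample and taking expectations,

$$\mathbb E\max_{f}|E_\nu f-E_Pf|\le\delta\Big(1-\sum_zP(z)^2\Big)\le\delta\Big(1-\frac1{|X||Y|}\Big).$$

(c) This follows from (2). ■

**Proof of Theorem 4:** Suppose $v(x_1),\dots,v(x_K)$ are pairwise incomparable. Take $y^*,a,b$ as in Appendix A, and relabel $\{a,b\}$ as $\{a^-,a^+\}$ with $w(a^-)\le w(a^+)$.

For $I\subseteq\{1,\dots,K\}$, consider the rule that plays $a^+$ at $x$ if $v(x)\ge v(x_i)$ for some $i\in I$, and plays $a^-$ otherwise. It belongs to $\mathcal F_{v,w}$, and it plays $a^+$ at $x_i$ exactly when $i\in I$. So every assignment of $a$ and $b$ to the $x_i$ is available. Lemma B.1, applied to the points $(x_i,y^*)$ with $\gamma=\delta$, gives $K\le\lfloor\delta t/(\delta-\epsilon)\rfloor$.

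Dilworth's (1950) theorem states that a finite partially ordered set whose largest antichain has $n'$ elements is a union of $n'$ chains. Hence $v(X)$ is a union of chains $C_1,\dots,C_{n'}$ with $n'\le\lfloor\delta t/(\delta-\epsilon)\rfloor$. Define

$$v'_j(x)=\#\{c\in C_j:c\le v(x)\}.$$

Clearly $v(x)\le v(x')$ implies $v'(x)\le v'(x')$. Conversely, suppose $v'(x)\le v'(x')$, and choose $j$ with $v(x)\in C_j$. The sets counted by $v'_j(x)$ and $v'_j(x')$ are initial segments of $C_j$, so the second contains the first. In particular it contains $v(x)$, which means $v(x)\le v(x')$. Thus $v$ and $v'$ order $X$ identically and define the same frame. ■

**Proof of Theorem 5:** (a) We use the Dvoretzky–Kiefer–Wolfowitz inequality in the form of Massart (1990). If $D$ is the supremum distance between the empirical and true distribution functions of $t$ i.i.d. real variables, then $\Pr(D>r)\le2e^{-2tr^2}$ for all $r>0$. Integrating gives $\mathbb ED\le\sqrt{\pi/(2t)}$.

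Rescale $v$ to take values in $(0,1)$. For $\theta\in[0,1]$, put $W_\theta=v(x)+\mathbf 1\{y>\theta\}$, and let $D_\theta$ be the distance $D$ for this variable. Neither depends on a rule.

For $f\in\mathcal F$, let $G_{f,\theta}$ be the event that exactly one of $y$ and $f(x)$ exceeds $\theta$. Then

$$|y-f(x)|=\int_0^1\mathbf 1_{G_{f,\theta}}(x,y)\,d\theta.$$

By monotonicity, $\{x:f(x)>\theta\}=\{x:v(x)\ge c\}$ for some $c\in(0,1]$. Hence

$$G_{f,\theta}=\{y\le\theta,\ v(x)\ge c\}\cup\{y>\theta,\ v(x)<c\}=\{c\le W_\theta<1+c\}.$$

This event says that $W_\theta$ lies in an interval, so $|\nu(G_{f,\theta})-P(G_{f,\theta})|\le2D_\theta$. Therefore

$$\mathbb E\max_{f\in\mathcal F}|E_\nu f-E_Pf|\le2\int_0^1\mathbb ED_\theta\,d\theta\le\sqrt{2\pi/t}.$$

(b) Let $a_1<\dots<a_{k'}$ be the permitted actions. Choose $x_1,\dots,x_{k'-1}$ with strictly increasing values of $v$, and put $z_i=(x_i,a_i)$.

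Given $S\subseteq\{1,\dots,k'-1\}$, set $f_S(x_i)=a_i$ for $i\in S$ and $f_S(x_i)=a_{i+1}$ otherwise. These values are nondecreasing in $i$. Extend the rule by setting $f_S(x)=f_S(x_i)$ for the largest $i$ with $v(x_i)\le v(x)$, and $f_S(x)=a_1$ if there is no such $i$.

Then $f_S\in\mathcal F_{k'}$. It earns $1$ at $z_i$ for $i\in S$ and $0$ at $z_i$ for $i\notin S$. Apply Lemma B.1 with $h=\gamma=1$ and $K=k'-1$. ■

---

⁴ The identity $\mathbb E[\nu(S)-P(S)]=(1-p)\Pr(B=m)$ in the proof is a form of the classical formula of de Moivre and Todhunter for binomial partial means; see Diaconis and Zabell (1991). The bound on $M$ and its proof are those of Bobkov, Marsiglietti, and Melbourne (2020, Proposition 2.1 and Corollary 3.2).

## References

AL-NAJJAR, N. I., AND M. PAI (2009): "Coarse Decision Making," Northwestern University, March version.

——— (2014): "Coarse Decision Making and Overfitting," *Journal of Economic Theory*, 150, 467–486.

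ALON, N., S. BEN-DAVID, N. CESA-BIANCHI, AND D. HAUSSLER (1997): "Scale-Sensitive Dimensions, Uniform Convergence, and Learnability," *Journal of the ACM*, 44(4), 615–631.

ALON, N., S. HANNEKE, S. MORAN, AND T. WAKNINE (2026): "Uniform Convergence at Optimal Rate and Scale," arXiv:2610.24336.

BEREND, D., AND A. KONTOROVICH (2013): "A Sharp Estimate of the Binomial Mean Absolute Deviation with Applications," *Statistics and Probability Letters*, 83(4), 1254–1259.

BLAIS, E., R. FERREIRA PINTO JR., AND N. HARMS (2020): "VC Dimension and Distribution-Free Sample-Based Testing," arXiv:2012.03923.

BOBKOV, S. G., A. MARSIGLIETTI, AND J. MELBOURNE (2020): "Concentration Functions and Entropy Bounds for Discrete Log-Concave Distributions," arXiv:2007.11030.

CANONNE, C. L. (2020): "A Short Note on Learning Discrete Distributions," arXiv:2002.11457.

DEVROYE, L., L. GYÖRFI, AND G. LUGOSI (1996): *A Probabilistic Theory of Pattern Recognition*. Springer.

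DIACONIS, P., AND S. ZABELL (1991): "Closed Form Summation for Classical Distributions: Variations on a Theme of De Moivre," *Statistical Science*, 6(3), 284–302.

DILWORTH, R. P. (1950): "A Decomposition Theorem for Partially Ordered Sets," *Annals of Mathematics*, 51(1), 161–166.

HAUSSLER, D. (1995): "Decision Theoretic Generalizations of the PAC Model for Neural Net and Other Learning Applications," in *The Mathematics of Generalization*. Perseus Books.

HIRAGUCHI, T. (1955): "On the Dimension of Orders," *Science Reports of Kanazawa University*, 4, 1–20.

MASSART, P. (1990): "The Tight Constant in the Dvoretzky–Kiefer–Wolfowitz Inequality," *Annals of Probability*, 18(3), 1269–1283.

SHALEV-SHWARTZ, S., AND S. BEN-DAVID (2014): *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press.

VAN DER VAART, A. W., AND J. A. WELLNER (1996): *Weak Convergence and Empirical Processes*. Springer.
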